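# The Price of Overlap in Grouped Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the grouped linear bandit of Hamidi and Bayati, in which every action lies in one of $k$ orthogonal $d$-dimensional subspaces and the regret over $T$ rounds is $\tilde O(d\sqrt{kT})$. We ask what happens when the groups also share a common subspace of dimension $m$. For action sets that may depend on the past, we prove that the minimax regret is, up to logarithmic factors,
$$\Big(m+d\sqrt k\,(1+m/d)^{1/6}\Big)\sqrt T$$
for all $m,k,d$ and all $T\ge (mkd)^2$. For action sets fixed in advance it is $(m+d\sqrt k)\sqrt T$. Overlap therefore creates a polynomial price of adaptivity that neither the grouped nor the ordinary linear bandit has. The upper bound comes from an analysis of Thompson sampling in which each group's parameter is tracked with a deliberately short memory. The lower bound uses the remaining uncertainty about each group to cancel what its rewards would reveal about the shared parameter.

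## 1 Introduction

In a stochastic linear bandit, a decision-maker repeatedly picks a vector from a given action set and receives a noisy linear function of it. In dimension $n$ the optimal regret is $n\sqrt T$ up to logarithmic factors [DHK08, AYPS11]. Hamidi and Bayati [HB20] introduced the *grouped* problem, where each action lies in one of $k$ orthogonal copies of $\mathbb R^d$, and improved the regret from $kd\sqrt T$ to $d\sqrt{kT}$. The saving arises because the errors of different groups never add up. The same paper defeats Thompson sampling (TS) by showing that small selection biases in many blocks do add up once one action touches all of them.

Together these observations suggest a question. What is left of the saving if the groups overlap in a common subspace of dimension $m$, so that all of them feed their biases into one shared estimate?

With one action per group, this is the hybrid model used for news recommendation in [LCLS10]. Das and Sinha [DS24] analyze it under a diversity condition and note that tight guarantees are not known. Without diversity, one gets $\tilde O((m+kd)\sqrt T)$ by ignoring the groups and $\tilde O((m+d)\sqrt{kT})$ by ignoring the sharing. A separate line of work concerns the number $K$ of actions. Jin [Jin26] determined the minimax regret for $K$ adaptively chosen actions without group structure, which here gives $\tilde O((m+kd)^{3/4}(\log K)^{1/4}\sqrt T)$. The standard lower bounds give only $(m+d\sqrt k)\sqrt T$. Our contributions are:

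1. For adaptive action sets of any cardinality, we prove the upper bound $\tilde O\big((m+d\sqrt k(1+m/d)^{1/6})\sqrt T\big)$.
2. We prove a matching lower bound, with no logarithmic loss.
3. As a benchmark, we show that the factor $(1+m/d)^{1/6}$ disappears for action sets fixed in advance.

For example, take $d=1$ and $m=\sqrt k$. The earlier bounds leave the coefficient of $\sqrt T$ between $k^{1/2}$ and $k$, or $k^{3/4}$ with polynomially many actions. The answer is $k^{7/12}$.

Several of our tools are borrowed. The information-theoretic analysis of TS is from [RVR16], and its combination with minimax duality is from [BDKP15]. The "repairs" of §4.3 are due to [Jin26], as is the scheme of hiding one good action per episode while keeping the posterior Gaussian. One step of §6.1 is in the spirit of the adaptive designs of [Lat23], and the underlying bias is a relative of the dynamic panel bias of [Nic81]. The new ingredients are the tracking bound of §4.2, the decomposition in §4.3 that keeps repairs $d$-dimensional, and the cancellation in §6.1.

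**Organization.** The model is defined in §2. In §3 we state the minimax rates and treat action sets fixed in advance. In §4 we bound the Bayesian regret of TS, and in §5 we turn this into a worst-case bound. The lower bound is proved in §6.

## 2 Setting and notations

We write $[k]=\{1,\dots,k\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. Fix positive integers $m,k,d,T$, and set
$$n:=m+kd,\qquad \iota:=\log(2nT).$$
An *overlapping grouped linear bandit* has the following components.

1. The unknown parameter is $\Theta^*=(\varphi,\theta_1,\dots,\theta_k)\in\mathbb R^m\times(\mathbb R^d)^k$, with $\|\Theta^*\|_2\le1$.
2. An action is a triple $X=(i,s,u)\in[k]\times\mathbb R^m\times\mathbb R^d$ with $\|s\|_2,\|u\|_2\le1$. We view it as a vector of $\mathbb R^n$, so that $\langle\Theta^*,X\rangle=\langle\varphi,s\rangle+\langle\theta_i,u\rangle$.
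3. In round $t$, a possibly randomized policy sees a nonempty compact action set $\mathcal X_t$ and selects $\tilde X_t=(i_t,s_t,u_t)\in\mathcal X_t$. It observes $r_t=\langle\Theta^*,\tilde X_t\rangle+\varepsilon_t$, where $\varepsilon_t\sim\mathcal N(0,1)$ is independent of the past.

Let $X_t^*$ maximize $\langle\Theta^*,\cdot\rangle$ on $\mathcal X_t$. All ties are broken by fixed rules. The regret is $\sum_{t=1}^T\mathbb E\langle\Theta^*,X^*_t-\tilde X_t\rangle$.

**Definition 1** (Environments). An *adaptive environment* is a parameter $\Theta^*$ together with a possibly randomized rule that chooses $\mathcal X_t$ from the earlier action sets, actions and rewards. The rule may depend on $\Theta^*$. The environment is *oblivious* if the sequence $(\mathcal X_t)$ is fixed in advance.

We denote the minimax regrets over these two classes by $\mathrm{Regret}_{\rm ad}(T)$ and $\mathrm{Regret}_{\rm ob}(T)$. Other symbols are local to the section in which they appear.

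## 3 Minimax regret

**Theorem 1.** *Let $\mathcal R:=\big(m+d\sqrt k\,(1+m/d)^{1/6}\big)\sqrt T$. Then $\mathrm{Regret}_{\rm ad}(T)\lesssim\iota^2\,\mathcal R$. If $T\ge(mkd)^2$, then also $\mathrm{Regret}_{\rm ad}(T)\gtrsim\mathcal R$.*

**Theorem 2.** *We have $\mathrm{Regret}_{\rm ob}(T)\lesssim\iota^{3/2}(m+d\sqrt k)\sqrt T$. If $T\ge(mkd)^2$, then also $\mathrm{Regret}_{\rm ob}(T)\gtrsim(m+d\sqrt k)\sqrt T$.*

**Remark 1.** Up to logarithms, overlap is free until $m\approx d\sqrt k$ for oblivious action sets, but only until $m\approx d$ for adaptive ones. The two rates differ when $1\ll m/d\ll k^{3/5}$, and their ratio peaks at $k^{1/12}$.

**Remark 2.** The policy behind Theorem 1 solves a very large finite game. We do not claim that it is computationally efficient.

Theorem 1 is proved in §§4–6.

**Proof of Theorem 2.** We begin with the lower bound. By [LS20, Theorem 24.2], any policy on the unit ball of $\mathbb R^p$ with horizon $T'\ge p/2$ has regret at least $p\sqrt{T'}/(16\sqrt3)$ for some parameter of squared norm $p^2/(48T')$. Applying this to the shared coordinates gives $m\sqrt T$. Next, set $\varphi=0$ and offer the unit ball of each group in turn for $\lfloor T/k\rfloor$ rounds. Choosing $\theta_1,\dots,\theta_k$ successively gives $d\sqrt{kT}$.

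For the upper bound we run SupLinUCB [Aue02, CLRS11] with a two-part width. Given a list of at most $T$ actions, let $V=I+\sum XX^\top$. Let $U=\mathrm{diag}(U_1,\dots,U_k)$ be its lower right $kd\times kd$ block, $V_{12}$ its upper right block, and $S$ the Schur complement of $U$. Put $\Pi=[\,I,\,-V_{12}U^{-1}]$, so that $\Pi V\Pi^\top=S$. For $X=(i,s,u)$ and $\xi=(\xi_0,\dots,\xi_k)\in\mathbb R^n$, block inversion gives
$$\langle X,V^{-1}\xi\rangle=\langle\Pi X,S^{-1}\Pi\xi\rangle+\langle u,U_i^{-1}\xi_i\rangle .$$
Define $a=\|\Pi X\|^2_{S^{-1}}$, $b=\|u\|^2_{U_i^{-1}}$ and $\omega(X)^2=C\iota\,(ma+db)$, for a large constant $C$.

Suppose the list is independent of its noise. Given the list, $\xi=\sum X\varepsilon$ is Gaussian with covariance at most $V$. With probability at least $1-T^{-3}$ we then have $\|\Pi\xi\|^2_{S^{-1}}\lesssim m\iota$ and $\max_i\|\xi_i\|^2_{U_i^{-1}}\lesssim d\iota$. The ridge bias at $X$ is at most $\|X\|_{V^{-1}}=\sqrt{a+b}$. Hence the ridge estimate predicts every $X$ within $\omega(X)$.

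Appending $X$ multiplies $\det U$ by $1+b$ and $\det S$ by $1+a/(1+b)$. Moreover,
$$\min(1,\omega^2)\lesssim\iota\Big[d\min(1,b)+m\min\Big(1,\frac a{1+b}\Big)\Big].$$
The eigenvalues of $U$ and $S$ lie in $[1,1+T]$. Along any list, therefore, $\sum\min(1,\omega^2)\lesssim\iota^2(m^2+kd^2)$.

The policy keeps lists $\Psi_l$ for $1\le l\le\lceil\log_2 2T\rceil$, each with its own estimate and width $\omega_l$. Each round starts at $l=1$ with all of $\mathcal X_t$.

- If a remaining action has $\omega_l>2^{-l}$, play the widest one and append it to $\Psi_l$.
- Otherwise, discard the actions estimated more than $2^{1-l}$ below the best remaining one, and go to the next level.

After the last level, play any remaining action.

Draw the noise of each level from a separate sequence. Since the action sets are fixed, the actions in $\Psi_l$ are determined by the noise of lower levels. So all widths are valid with probability $1-O(1/T)$. On this event $X_t^*$ is never discarded, a round in $\Psi_l$ has regret at most $2^{3-l}$, and the remaining rounds cost $O(1)$ in total. Finally $4^{-l}|\Psi_l|\lesssim\iota^2(m^2+kd^2)$, and Cauchy–Schwarz over $l$ completes the proof. ∎

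## 4 Bayesian regret for Thompson sampling

We first work with a discretized Bayesian problem. We write $\mathrm{Ent}$ for Shannon entropy.

**Definition 2** (Finite problem). In a *finite problem*, the random variables $\Theta^*,\mathcal X_t,\tilde X_t$ take finitely many values and the rewards are signs $Y_t\in\{\pm1\}$. With $\mathcal F_t=\sigma(\mathcal X_1,\tilde X_1,Y_1,\dots,\mathcal X_t)$, we require
$$\mathbb E[Y_t\mid\Theta^*,\mathcal F_t,\tilde X_t]=\langle\Theta^*,\tilde X_t\rangle,\qquad\|\Theta^*\|_2\le\tfrac12,\qquad\mathrm{Ent}(\varphi)\le2m\iota,\qquad\mathrm{Ent}(\Theta^*)\le2n\iota .$$
The policy is *TS* if, given $\mathcal F_t$, the action $\tilde X_t$ is independent of $\Theta^*$ and has the law of $X_t^*$.

The action sets may carry arbitrary information about $\Theta^*$, and TS conditions on it. Let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, let $\mathcal F_{T+1}$ be generated by the full history, and set
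$$N:=\lceil(m/d)^{1/3}\rceil,\qquad\Lambda:=\iota\,(m+kd/N).$$

**Theorem 3.** *In every finite problem, the regret of TS is $\lesssim\iota^{3/2}\sqrt{T(m^2+kd^2N)}$.*

The proof estimates each $\theta_i$ with only a $1/N$ fraction of the available precision. This raises the cost of learning the groups from $kd^2$ to $kd^2N$. In return, the error that the groups pass on to the shared parameter drops from $kd$ to $kd/N$. All estimators below exist only in the analysis.

We will use one information inequality three times. Let $Z$ be finite-valued, and let each $Z_t$ be a function of $Z$ that is also a function of $(\Theta^*,\mathcal F_t)$. Then
$$\sum_t\mathbb E\big\langle\mathbb E[\Theta^*\mid\mathcal F_t,Z_t]-\mathbb E_t\Theta^*,\tilde X_t\big\rangle^2\le2\,\mathrm{Ent}(Z).\tag{1}$$
Indeed, the inner product equals $\mathbb E[Y_t\mid\mathcal F_t,\tilde X_t,Z_t]-\mathbb E[Y_t\mid\mathcal F_t,\tilde X_t]$. By Pinsker's inequality and data processing, its mean square is at most twice the mutual information of $Z$ and $Y_t$ given $(\mathcal F_t,\tilde X_t)$. The chain rule gives (1).

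### 4.1 A filter with short memory

Let $\lambda=N^{-2}$. The filter takes a sequence of real *targets* $(y_t)$. For each group it maintains matrices $V,W$, a clock $c$ and a state $w\in\mathbb R^d$, starting from $(V,W,c,w)=(I,\lambda I,0,0)$. In round $t$ only group $i_t$ is updated, as follows.

1. Set $V\leftarrow V+u_tu_t^\top$, and then $c\leftarrow c+N\|u_t\|^2_{V^{-1}}$.
2. Set $W\leftarrow W+u_tu_t^\top$, and then $w\leftarrow w+W^{-1}u_t(y_t-\langle u_t,w\rangle)$.
3. If $c\ge d$, *reset* $(W,c,w)$ to $(\lambda I,0,0)$. Otherwise *clip* $W$, by lowering to $1$ every eigenvalue of $NV^{-1/2}WV^{-1/2}$ that exceeds $1$.

A subscript $(i,t)$ denotes the value for group $i$ at the start of round $t$. Resets divide the plays of a group into *epochs*. For $X=(i,s,u)$ write $h_t(X)=\|u\|^2_{W_{i,t}^{-1}}$, and let $h_t=h_t(\tilde X_t)$.

By construction $W_{i,t}\preceq V_{i,t}/N$. Clipping only decreases $W$, so Lemma 4 gives, for $i=i_t$ and every $\theta\in\mathbb R^d$,
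$$\|\theta-w_{i,t+1}\|^2_{W_{i,t+1}}\le\|\theta-w_{i,t}\|^2_{W_{i,t}}+(y_t-\langle u_t,\theta\rangle)^2-\frac{(y_t-\langle u_t,w_{i,t}\rangle)^2}{1+h_t}+\lambda\|\theta\|_2^2\,\mathbb I(\text{reset}).\tag{2}$$

The matrices and resets do not depend on the targets, and the state is linear in them. So there are $\mathcal F_t$-measurable matrices $B_{i,t}\in\mathbb R^{m\times d}$ such that the targets $\langle s_t,\psi\rangle$ produce the state $B_{i,t}^\top\psi$ for every $\psi\in\mathbb R^m$. Let $b_{i,t}$ be the state produced by the targets $Y_t$, and define
$$e_{i,t}:=\theta_i-(b_{i,t}-B_{i,t}^\top\varphi),\qquad\rho:=\max_{i\in[k],\,t\in[T]}\|e_{i,t}\|_{W_{i,t}}.$$

**Lemma 1.** *The following hold:*

(a) $\sum_t\min(1,h_t)\lesssim kdN\iota^2$;

(b) $\|B_{i,t}u\|_2^2\le T\|u\|^2_{W_{i,t}^{-1}}$ *for all $u$;*

(c) $\mathbb E\rho^2\lesssim d\iota$.

*Proof.* (a) The clock increments of group $i$ sum to at most $N\log\det V_{i,T+1}\le Nd\iota$. So each group has at most $N\iota$ resets.

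Step 2 increases $\log\det W$ by $\log(1+h_t)$. Just before clipping,
$$NV^{-1/2}WV^{-1/2}\preceq I+NV^{-1/2}u_tu_t^\top V^{-1/2}.$$
Thus at most one eigenvalue is lowered, and $\log\det W$ falls by at most the clock increment. These losses total less than $d$ in an epoch. Since always $W\preceq(1+T)I$, every epoch satisfies
$$\sum_{t\in\text{epoch}}\log(1+h_t)\le d+d\log\frac{1+T}\lambda\lesssim d\iota.\tag{3}$$
Summing over the at most $2kN\iota$ epochs proves (a).

(b) Summing (2) with $\theta=0$ gives $\|B_{i,t}^\top\psi\|^2_{W_{i,t}}\le T\|\psi\|_2^2$. Now apply Cauchy–Schwarz.

(c) Use the targets $Y_t-\langle s_t,\varphi\rangle=\langle u_t,\theta_{i_t}\rangle+\xi_t$, which produce the state $\theta_i-e_{i,t}$. Given $(\Theta^*,\mathcal F_t,\tilde X_t)$, the noise $\xi_t$ is centered and lies in an interval of length $2$. Put $\zeta_t=\langle u_t,e_{i_t,t}\rangle/(1+h_t)$.

At the start of an epoch, $\|e\|_W^2\le1$. By (2), each play without a reset increases it by at most
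$$\frac{h_t\xi_t^2}{1+h_t}-2\zeta_t\xi_t-(1+h_t)\zeta_t^2\le4\log(1+h_t)+2\Big(-\zeta_t\xi_t-\frac{\zeta_t^2}2\Big).$$
Sum the last bracket over the plays of a fixed group in a fixed time interval. By Hoeffding's lemma, the exponential of this sum has mean at most $1$. The maximum over all groups and intervals, including the empty one, therefore has mean at most $\log(1+kT^2)$. Together with (3), this proves (c). ∎

### 4.2 Tracking the group parameters

Let $M_{i,t}:=\mathbb E[\theta_i\mid\mathcal F_t,\varphi]$. The part of the current mean reward that $\varphi$ would explain is
$$g_t:=\langle s_t,\varphi-\mathbb E_t\varphi\rangle+\langle u_t,M_{i_t,t}-(\mathbb E_t\theta)_{i_t}\rangle.$$
Applying (1) with $Z_t=Z=\varphi$ gives
$$\sum_t\mathbb Eg_t^2\le4m\iota.\tag{4}$$
The next lemma is the main step. It holds because $M_{i,t}$ is a martingale, so tracking it costs only its quadratic variation measured in the small norm $W$.

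**Lemma 2.** $\displaystyle\sum_t\mathbb E\Big[\mathbb I(h_t\le1)\,\langle s_t-B_{i_t,t}u_t,\varphi-\mathbb E_t\varphi\rangle^2\Big]\lesssim\Lambda$.

*Proof.* We have $\langle\Theta^*-\mathbb E_t\Theta^*,\tilde X_t\rangle=g_t+\langle u_t,\theta_{i_t}-M_{i_t,t}\rangle$, and the two terms are orthogonal in $L^2$. So (1) with $Z_t=Z=\Theta^*$ gives
$$\sum_t\mathbb E\langle u_t,\theta_{i_t}-M_{i_t,t}\rangle^2\le4n\iota.$$
Let $\delta_{i,t}=M_{i,t+1}-M_{i,t}$. Since $\theta_i-M_{i,t+1}$ is centered given $(\mathcal F_{t+1},\varphi)$,
$$\mathbb E\|\delta_{i,t}\|^2_{V_{i,t+1}}=\mathbb E\|\theta_i-M_{i,t}\|^2_{V_{i,t+1}}-\mathbb E\|\theta_i-M_{i,t+1}\|^2_{V_{i,t+1}}.$$
Telescoping and using $W\preceq V/N$, we obtain
$$\sum_{i,t}\mathbb E\|\delta_{i,t}\|^2_{W_{i,t+1}}\le\frac{1+4n\iota}N.\tag{5}$$

Now run the filter on the targets
$$y_t:=\langle\mathbb E_t\Theta^*,\tilde X_t\rangle-\langle s_t,\varphi\rangle=\langle u_t,M_{i_t,t}\rangle-g_t .$$
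Let $w_{i,t}$ be its state, $\nu_t=y_t-\langle u_t,w_{i_t,t}\rangle$ and $\Phi_t=\sum_i\|M_{i,t}-w_{i,t}\|^2_{W_{i,t}}$. The pair $(w_{i,t+1},W_{i,t+1})$ is determined by $(\mathcal F_t,\tilde X_t,\varphi)$. Given these variables, $\delta_{i,t}$ is centered. Hence (2) with $\theta=M_{i_t,t}$ yields
$$\mathbb E\Phi_{t+1}\le\mathbb E\Big[\Phi_t+g_t^2-\frac{\nu_t^2}{1+h_t}+\lambda\,\mathbb I(\text{reset})+\sum_i\|\delta_{i,t}\|^2_{W_{i,t+1}}\Big].$$
We have $\Phi_1\le1$, and there are at most $kN\iota$ resets. By (4) and (5),
$$\sum_t\mathbb E\frac{\nu_t^2}{1+h_t}\le1+4m\iota+\frac{k\iota}N+\frac{1+4n\iota}N\lesssim\Lambda .$$

Finally, $\nu_t+\langle s_t-B_{i_t,t}u_t,\varphi\rangle$ is a function of $(\mathcal F_t,\tilde X_t)$. Given $(\mathcal F_t,\tilde X_t)$, the mean of $\langle s_t-B_{i_t,t}u_t,\varphi-\mathbb E_t\varphi\rangle^2$ is therefore the variance of $\nu_t$, which is at most its second moment. ∎

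### 4.3 Repairing the shared estimate

Within one group, $s$ may range over all of $\mathbb R^m$. We split off the part that is not explained by $u$. Let $A_{i,t}$ be an $\mathcal F_t$-measurable $m\times d$ matrix minimizing $\mathbb E_t[\|s_t-Au_t\|_2^2\,\mathbb I(i_t=i)]$. For $X=(i,s,u)$ define
$$s_t^\perp(X):=s-A_{i,t}u,\qquad z_t(X):=(A_{i,t}-B_{i,t})u\cdot\mathbb I(h_t(X)\le1).$$
We omit the argument when $X=\tilde X_t$.

We can write $g_t=\langle s_t^\perp,\varphi-\mathbb E_t\varphi\rangle+\langle u_t,a_{i_t}\rangle$, where each $a_i$ is a function of $(\mathcal F_t,\varphi)$. The normal equations give $\mathbb E_t[s_t^\perp u_t^\top\mathbb I(i_t=i)]=0$, and $\tilde X_t$ is independent of $\varphi$ given $\mathcal F_t$. So the two terms are orthogonal. From (4), and then Lemma 2, we get
$$\sum_t\mathbb E\langle s_t^\perp,\varphi-\mathbb E_t\varphi\rangle^2\le4m\iota,\qquad\sum_t\mathbb E\langle z_t,\varphi-\mathbb E_t\varphi\rangle^2\lesssim\Lambda.\tag{6}$$

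Let $P_t=I+\sum_{t'<t}z_{t'}z_{t'}^\top$. The normal equations also give $\mathbb E\|A_{i_t,t}u_t\|_2^2\le1$, so $\mathbb E\|z_t\|_2^2\le2+2T$ by Lemma 1(b). By Jensen's inequality,
$$\sum_t\mathbb E\min\big(1,\|z_t\|^2_{P_t^{-1}}\big)\le2\,\mathbb E\log\det P_{T+1}\lesssim m\iota.\tag{7}$$

**Lemma 3.** *For every $\alpha>0$ there are finite-valued random variables $L_t$ and vectors $\hat\varphi_t$ with the following properties. Each $L_t$ is a function of $L_T$ and also of $(\varphi,\mathcal F_t)$. Each $\hat\varphi_t$ is a function of $(L_t,\mathcal F_t)$. Moreover,*
$$|\langle z_t(X),\varphi-\hat\varphi_t\rangle|\le2\alpha\|z_t(X)\|_{P_t^{-1}}\ \text{ for all }t,X,\qquad\mathrm{Ent}(L_T)\lesssim d\iota\,(1+\Lambda/\alpha^2).$$

*Proof.* For each $i,t$, equip the range of $A_{i,t}-B_{i,t}$ with the norm $\|\cdot\|_{P_t^{-1}}$. Fix an $\mathcal F_t$-measurable, ordered $\frac12$-net of its unit sphere, with at most $5^d$ points.

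Start from $\hat\varphi=0$. In round $t$, while some net point $z$ has $\langle z,\varphi-\hat\varphi\rangle>\alpha$, take the first such point and make the *repair* $\hat\varphi\leftarrow\hat\varphi+\alpha P_t^{-1}z$. Record $t$, the group and the index of $z$. Each repair lowers $\|\varphi-\hat\varphi\|^2_{P_t}$ by at least $\alpha^2$, so the loop ends.

Let $\hat\varphi_t$ be the resulting vector and $L_t$ the list of all records so far. The supremum $\sigma$ of $\langle z,\varphi-\hat\varphi_t\rangle$ over any of the spheres satisfies $\sigma\le\alpha+\sigma/2$. This gives the first inequality.

After $\tilde X_t$ is drawn, update $\hat\varphi$ as in Lemma 4, with matrix $P_t$, regressor $z_t$ and target $\langle z_t,\mathbb E_t\varphi\rangle$. The potential, now measured in $P_{t+1}$, rises by at most $\langle z_t,\varphi-\mathbb E_t\varphi\rangle^2$. By (6), the length of $L_T$ has mean $\lesssim\Lambda/\alpha^2$.

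Each record takes at most $Tk5^d$ values. Appending a stop symbol gives a prefix code, so
$$\mathrm{Ent}(L_T)\le(1+\mathbb E|L_T|)\log(1+Tk5^d).$$
The measurability claims follow from the construction. ∎

### 4.4 Proof of Theorem 3

Let $\bar\Theta_t=\mathbb E[\Theta^*\mid\mathcal F_t,L_t]$, with shared part $\bar\varphi_t$. Under TS, $\mathbb E\langle\Theta^*,\tilde X_t\rangle=\mathbb E\langle\mathbb E_t\Theta^*,X_t^*\rangle$. So the regret is $R^{(a)}+R^{(b)}$, where
$$R^{(a)}=\sum_t\mathbb E\langle\bar\Theta_t-\mathbb E_t\Theta^*,X_t^*\rangle,\qquad R^{(b)}=\sum_t\mathbb E\langle\Theta^*-\bar\Theta_t,X_t^*\rangle .$$
Apply Lemma 5 conditionally on $\mathcal F_t$, and then (1) with $Z_t=L_t$. This gives
$$R^{(a)}\le\sqrt{2nT\,\mathrm{Ent}(L_T)}.$$

For $R^{(b)}$, call $X=(i,s,u)$ *regular* if $h_t(X)\le1$ and $\|z_t(X)\|_{P_t^{-1}}\le1$. For such an action,
$$\langle\Theta^*,X\rangle=\langle s_t^\perp(X),\varphi\rangle+\langle z_t(X),\varphi-\hat\varphi_t\rangle+\langle u,e_{i,t}\rangle+\big[\langle z_t(X),\hat\varphi_t\rangle+\langle u,b_{i,t}\rangle\big].$$
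The bracket is known given $(\mathcal F_t,L_t)$, so it cancels when we subtract the conditional mean. For an action that is not regular, we use $\langle\Theta^*-\bar\Theta_t,X\rangle\le2$. With $\bar\rho_t=\mathbb E[\rho\mid\mathcal F_t,L_t]$, every $X$ therefore satisfies
$$\begin{aligned}\langle\Theta^*-\bar\Theta_t,X\rangle\le{}&\big\langle\mathbb I(X\text{ regular})\,s_t^\perp(X),\varphi-\bar\varphi_t\big\rangle+(4\alpha+2)\min\big(1,\|z_t(X)\|_{P_t^{-1}}\big)\\&+(\rho+\bar\rho_t+2)\sqrt{\min(1,h_t(X))}.\end{aligned}$$
Take $X=X_t^*$, which has the same law as $\tilde X_t$ given $\mathcal F_t$, and sum the expectations.

- For the first term, apply Lemma 5 in dimension $m$. Given $\mathcal F_t$, the second moment matrix of $\varphi-\bar\varphi_t$ is at most that of $\varphi-\mathbb E_t\varphi$. By (6), the total is $\lesssim\sqrt{Tm^2\iota}$.
- By (7), the second term contributes $\lesssim(1+\alpha)\sqrt{Tm\iota}$.
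- By Cauchy–Schwarz and Lemma 1(a),(c), the third contributes $\lesssim\sqrt{Tkd^2N\iota^3}$.

Since $nd\lesssim m^2+kd^2$, we conclude that
$$\frac{(R^{(a)}+R^{(b)})^2}T\lesssim\iota^3(m^2+kd^2N)+\iota\Big(\alpha^2m+\frac{nd\Lambda}{\alpha^2}\Big).$$
With the best $\alpha$, the last bracket equals $2\sqrt{mnd\Lambda}$. Because $m\le dN^3$,
$$\frac{mnd\Lambda}\iota\le m^3d+2m^2kd^2+\frac{mk^2d^3}N\lesssim(m^2+kd^2N)^2 .$$
This proves the theorem. ∎

## 5 Worst-case regret

We now prove the upper bound of Theorem 1. Let $\epsilon=T^{-2}$ and $\kappa=2+2\sqrt\iota$. For a vector $x$, let $[x]$ be obtained by rounding each coordinate toward zero to a multiple of $\epsilon/\sqrt n$. A coordinate in $[-1,1]$ then takes at most $e^{2\iota}$ values. Let $[\mathcal X]$ be the set of grid actions within distance $\epsilon$ of an action of $\mathcal X$ from the same group.

A *coarse policy* selects $X_t'\in[\mathcal X_t]$ and plays a nearest action of $\mathcal X_t$ from that group. It clips $r_t$ to $[-\kappa,\kappa]$, divides by $\kappa$, and draws a sign $Y_t$ with this mean. Its selections depend only on the rounded sets, its earlier selections and the signs. There are finitely many deterministic selection rules, and every randomized rule is a mixture of them.

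Clipping changes the mean reward by at most $e^{-2\iota}\le\epsilon$, and rounding changes it by at most $3\epsilon$. Given the entire past and $X'_t$, the mean of $Y_t$ is thus within $4\epsilon/\kappa$ of $\langle[\Theta^*]/\kappa,X_t'\rangle$. We can make it exactly equal by flipping $Y_t$ with probability at most $\epsilon$. Call the resulting process the *ideal* interaction.

The real and ideal interactions can be coupled to agree with probability at least $1-T\epsilon$. Consequently, the real regret of a coarse policy is at most $O(1)$ plus $\kappa$ times its ideal regret, measured with parameter $[\Theta^*]/\kappa$ and sets $[\mathcal X_t]$.

Take any prior on finitely many adaptive environments. Its ideal interaction is a finite problem, and TS for that problem, defined round by round, is a coarse policy. By Theorem 3, its real Bayesian regret is at most $C\iota^2\mathcal R$ for a universal $C$.

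By von Neumann's minimax theorem, every finite family of environments therefore admits a mixture with regret at most $C\iota^2\mathcal R$ on each member. For a single environment, such mixtures form a closed subset of a compact simplex. These subsets have the finite intersection property, so one mixture works for all environments. ∎

## 6 Vulnerability of overlapping groups: necessity of the extra factor

We now prove the lower bound of Theorem 1 in two steps.

1. We build an episode in which one group is made good through $\varphi$, while the rewards of all other groups carry no information about $\varphi$.
2. We show that the same groups can be reused for about $(m/d)^{1/3}$ episodes.

Let $\eta=10^{-5}$ and $J=\lfloor(\eta^2m/(8d))^{1/3}\rfloor$. If $J=0$ or $k<1/\eta$, then $\mathcal R\lesssim(m+d\sqrt k)\sqrt T$ and Theorem 2 suffices. Otherwise, it is enough to prove a lower bound of order $d\sqrt{kJT}$. Set
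$$b=\Big\lfloor\frac T{Jd\lfloor k/10\rfloor}\Big\rfloor,\qquad q=db,\qquad\ell=q\lfloor k/10\rfloor,\qquad p=\frac{8dJ^2}{\eta^2},$$
$$\tau^2=\frac\eta b,\qquad w^2=\frac{\eta\tau^2}J,\qquad\sigma^2=\frac{w^2}{4J},\qquad\gamma^2=\frac1{20kmd},\qquad\Delta=\tau\sqrt d .$$
Then $Jp\le m$, $b\ge kmd$ and $T/2\le J\ell\le T$.

There are $J$ episodes of $\ell$ rounds, after which only the zero action is offered. Episode $j$ uses its own block $\varphi^j\in\mathbb R^p$ of $\varphi$, and unused coordinates are zero. We construct a random environment that does not depend on the policy, so we may assume the policy is deterministic. We ignore the norm constraints until §6.2, extending the policy arbitrarily to action sets that violate them.

### 6.1 Signal cancelling action sets

**The parameter.** Draw $\theta_i\sim\mathcal N(0,w^2I)$ independently. Call a $p\times d$ matrix *standard* if its entries are i.i.d. $\mathcal N(0,\gamma^2)$. For each episode, draw in advance and independently a uniform group $i^*$, a standard matrix $G_{i^*}$ and a vector $v\sim\mathcal N(0,\tau^2I_d)$.

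Let $\psi=G_{i^*}(G_{i^*}^\top G_{i^*})^{-1}v$. By the formula for the mean of an inverse Wishart matrix,
$$\mathbb E\|\psi\|_2^2=\frac{d\tau^2}{\gamma^2(p-d-1)}\le\frac{2d\tau^2}{\gamma^2p}=\eta\,\frac{\sigma^2}{\gamma^2}.$$
So $\|\psi\|_2\le\sigma/\gamma$ with probability at least $1-\eta$. In that case, add to $\psi$ a vector in $\ker G_{i^*}^\top$ to obtain $\varphi^j$ with
$$\|\varphi^j\|_2=\sigma/\gamma,\qquad G_{i^*}^\top\varphi^j=v .$$
Otherwise let $\varphi^j$ be a fixed vector of norm $\sigma/\gamma$.

**The other groups.** Let $\mathcal G_j$ be generated by the variables $i^*,v$, the blocks of $\varphi$, the matrices, the actions and the rewards of all episodes before $j$. We maintain the following invariant, which is verified in §6.2.

> Given $\mathcal G_j$, the $\theta_i$ are independent of each other and of the variables drawn in advance for episodes $j,\dots,J$. Their laws are $\mathcal N(a_i,\Gamma_i)$, with $\big(1-\frac{j-1}{2J}\big)w^2I\preceq\Gamma_i\preceq w^2I$.

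For $i\ne i^*$, consider a standard matrix $G$ and an independent $\mu\sim\mathcal N(a_i,\Gamma_i-\sigma^2I)$. Since $G^\top\varphi^j\sim\mathcal N(0,\sigma^2I)$, the vector $\mu-G^\top\varphi^j$ has exactly the conditional law of $\theta_i$. At the start of the episode, independently for each $i\ne i^*$, the environment draws $G_i$ from the law of $G$ given $\mu-G^\top\varphi^j=\theta_i$. This uses the past rewards, through $a_i$ and $\Gamma_i$.

All actions in the episode have the form $(i,G_iu,u)$, with $G_iu$ placed in block $j$. Their mean reward is $\langle\mu_i,u\rangle$, where $\mu_i:=\theta_i+G_i^\top\varphi^j$.

To describe the resulting law, let $\mathbb P_0$ be the law under which all $G_i$ and $\mu_i$ are independent, each $G_i$ is standard and $\mu_i\sim\mathcal N(a_i,\Gamma_i-\sigma^2I)$. Let $\mathbb P_i$ be the same except that $\mu_i\sim\mathcal N(a_i,\Gamma_i+\tau^2I)$. Given $\mathcal G_j$ and $i^*$, the pairs $(G_i,\mu_i)$ with $i\ne i^*$ have their $\mathbb P_0$ law, whatever the values of $G_{i^*}$, $v$ and $\theta_{i^*}$. Also $\mu_{i^*}=\theta_{i^*}+v$ with probability at least $1-\eta$. Hence the law of $(G_i,\mu_i)_{i\in[k]}$ is within total variation distance $\eta$ of $\mathbb P_{i^*}$.

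**The action sets.** At any round, let $D_i=\sum u_tu_t^\top$, summed over the earlier plays of group $i$ in the current episode. Let $a_i^0$ and $a_i^1$ be the current posterior means of $\mu_i$ under $\mathbb P_0$ and $\mathbb P_i$. Let $E_i$ be the span of the eigenvectors of $D_i$ with eigenvalue at most $2b$. If $d\ge4$, intersect $E_i$ with $(a_i^1-a_i^0)^\perp$.

Call a group *open* if it has been played fewer than $q$ times in the episode. The environment offers
$$\mathcal X_t=\{(i,G_iu,u):\ i\text{ open},\ u\in E_i,\ \|u\|_2=1\}.$$
At most $k/10$ groups ever close. Since $\operatorname{tr}D_i\le db$, fewer than $d/2$ eigenvalues exceed $2b$, so $\dim E_i\ge d/4$. A play changes $D_i$ only on the span of its small eigenvalues, so $D_i\preceq(2b+1)I\preceq3bI$ throughout.

**The good group cannot be detected.** Consider the transcript of the episode, consisting of the matrices, actions and rewards. We claim that its laws satisfy
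$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le3\eta.\tag{8}$$

Suppose $d\le3$. Write $\mu_i$ under $\mathbb P_i$ as its $\mathbb P_0$ version plus an independent $\xi\sim\mathcal N(0,(\tau^2+\sigma^2)I)$. Condition on $\xi$ and on all the $\mathbb P_0$ versions. By convexity, the divergence is at most $\frac12\mathbb E_0\sum_{t:i_t=i}\langle u_t,\xi\rangle^2$. Under $\mathbb P_0$ the actions are independent of $\xi$, so this is at most $q\tau^2\le3\eta$.

Suppose $d\ge4$. The two predictive laws of a reward agree unless group $i$ is played. In that case they are Gaussians with the same mean, by the choice of $E_i$, and with variances in $[1,1+2\tau^2]$. Their divergence is at most $2\tau^4$. The chain rule gives the bound $2q\tau^4=2d\eta^2/b\le3\eta$.

By (8) and Pinsker's inequality, the probability under $\mathbb P_{i^*}$ that $i^*$ closes, averaged over $i^*$, is at most $0.1+2\sqrt\eta$.

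**The good group stays good.** Under $\mathbb P_{i^*}$, given the transcript so far, $\mu_{i^*}$ is Gaussian with covariance at least $(\tau^{-2}+3b)^{-1}I\succeq\tau^2I/2$. If $i^*$ is open, its best mean reward is the norm of the projection of $\mu_{i^*}$ on $E_{i^*}$. Let $r=\dim E_{i^*}\ge d/4$. By Anderson's inequality and the Chernoff bound, this norm is below $\Delta/8$ with probability at most
$$\mathbb P(\chi_r^2\le r/8)\le(e^{7/8}/8)^{r/2}\le0.55 .$$
Thus, in each round of the episode,
$$\mathbb P\big(\langle\Theta^*,X_t^*\rangle\ge\Delta/8\big)\ge1-\eta-0.1-2\sqrt\eta-0.55\ge0.34.\tag{9}$$

### 6.2 Combining the episodes

We first verify the invariant, which holds for $j=1$. Condition on $\mathcal G_j$ and on the variables $i^*,v,\varphi^j,G_1,\dots,G_k$ of episode $j$. The $\mu_i$ are then independent Gaussians. Their covariances are $\Gamma'_i=\Gamma_i-\sigma^2I$ for $i\ne i^*$ and $\Gamma'_{i^*}=\Gamma_{i^*}$.

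The action sets and actions are functions of the conditioning variables and earlier rewards. So the likelihood of the episode is Gaussian and factorizes over the groups. It does not involve the variables drawn for later episodes. Each $\theta_i$ is a known shift of $\mu_i$, so the $\theta_i$ remain independent Gaussians given $\mathcal G_{j+1}$. Their new covariances satisfy
$$w^2I\succeq(\Gamma_i'^{-1}+D_i)^{-1}\succeq\Gamma_i'-\Gamma_i'D_i\Gamma_i'\succeq\Gamma_i-(\sigma^2+3bw^4)I\succeq\Gamma_i-\frac{w^2}{2J}I .$$
This proves the invariant.

Next, we count the rounds in which the policy earns more than $\Delta/16$ in mean. Conditionally on $i\ne i^*$,
$$\mathbb E\|\mu_i\|_2^2\le\mathbb E\big[\|a_i\|_2^2+\operatorname{tr}\Gamma_i\big]=\mathbb E\|\theta_i\|_2^2=dw^2\le\eta\Delta^2 .$$
By Markov's inequality, the expected number of groups with $\|\mu_i\|_2>\Delta/16$, counting $i^*$, is at most $1+256\eta k\le257\eta k$. Each group is played at most $q$ times, and $\ell\ge qk/20$. So an episode contains on average at most $5140\eta\ell<0.06\ell$ such rounds. By (9), the expected number of rounds with regret at least $\Delta/16$, over all episodes, is at least $J\ell/4$.

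It remains to restore the norm constraints. Every $G_i$ is marginally standard, so the squared Frobenius norms of all the matrices have total mean $\gamma^2kJpd\le1/20$. Also,
$$\mathbb E\|\Theta^*\|_2^2=\frac{J\sigma^2}{\gamma^2}+kdw^2\le6kmd\,w^2\le\frac1{20}.$$
With probability at least $0.9$, therefore, $\|\Theta^*\|_2\le1$ and every matrix has operator norm at most $1$.

If $\|\Theta^*\|_2>1$, replace the environment by a trivial one. Once a matrix of larger norm appears, offer only the zero action. The result is a mixture of valid adaptive environments that agrees with the construction with probability at least $0.9$. It loses at most $J\ell/10$ of the rounds counted above, in expectation. Since $\Delta^2=\eta d/b\ge\eta Jkd^2/(20T)$,
$$\mathrm{Regret}_{\rm ad}(T)\ge\frac\Delta{16}\Big(\frac14-\frac1{10}\Big)J\ell\gtrsim d\sqrt{kJT}.$$
Together with Theorem 2, this completes the proof of Theorem 1. ∎

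**Remark 3.** For $d=1$ the construction offers at most $2k$ actions per round. The term $m^{1/6}\sqrt{kT}$ is therefore not caused by large action sets.

## A Auxiliary lemmas

Both lemmas are standard. For the second, see [RVR16, Zha22].

**Lemma 4** (Least squares step). *Let $W\succ0$ and $w'=w+(W+uu^\top)^{-1}u\,(y-\langle u,w\rangle)$. For every $\theta$,*
$$\|\theta-w'\|^2_{W+uu^\top}=\|\theta-w\|_W^2+(y-\langle u,\theta\rangle)^2-\frac{(y-\langle u,w\rangle)^2}{1+\|u\|^2_{W^{-1}}}.$$

*Proof.* The function $\theta\mapsto\|\theta-w\|^2_W+(y-\langle u,\theta\rangle)^2$ is quadratic with Hessian $2(W+uu^\top)$ and minimizer $w'$. Its minimum value is the last fraction. ∎

**Lemma 5** (Decoupling). *Let $(x,y)$ be square-integrable random vectors in $\mathbb R^p$. Let $x'$ have the law of $x$ and be independent of $y$. Then $\mathbb E\langle x,y\rangle\le\sqrt{p\,\mathbb E\langle x',y\rangle^2}$.*

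*Proof.* Let $S=\mathbb Exx^\top$, with pseudo-inverse $S^+$. Almost surely $x$ lies in the range of $S$, so $\langle x,y\rangle\le\|x\|_{S^+}\|y\|_S$. We have $\mathbb E\|x\|^2_{S^+}\le p$ and $\mathbb E\|y\|_S^2=\mathbb E\langle x',y\rangle^2$. Now apply Cauchy–Schwarz. ∎
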